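\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Completely Exact Penalty Functions without Lipschitz Continuity and Error Bounds: Main Theorem, Its Converse, and Free-Endpoint Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalty function is completely exact if it reproduces the optimal value, the global minimisers and, below a given level, the local minimisers and stationary points of a constrained problem. Dolgopolik and Fominyh proved complete exactness for a Lipschitz objective and a penalty term whose slope is bounded away from zero. We remove both assumptions. For lower semi-continuous data on a complete metric space we show that a penalty function without infeasible almost stationary points is completely exact if and only if it is bounded below and satisfies a local zero-gap condition. The latter is automatic in finite dimensions and for weakly lower semi-continuous data on reflexive spaces. If the objective or the penalty term is calm at each infeasible point, then our hypothesis is also necessary, both for complete exactness that is stable under perturbations of the objective and for complete exactness itself outside a $\sigma$-porous set of objectives. We apply the theorem to free-endpoint optimal control problems with no upper growth conditions on the cost and to nonconvex, nonsmooth differential inclusions.
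\end{abstract}

\section{Introduction}

Exact penalisation goes back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. Given a nonnegative measure of infeasibility $\varphi$, one passes from the problem
$$
 \min\ \I(x)\quad\text{subject to}\quad x\in\Omega=\{x\in A\mid\varphi(x)=0\} \eqno{(\mathcal P)}
$$
to the minimisation of $\Phi_\lambda=\I+\lambda\varphi$ over $A$, with a finite $\lambda$. Since descent methods stop at local minimisers or stationary points, one wants these to be preserved together with the global solutions. This property is called \emph{complete exactness}.

The basic result on it is the Main Theorem of Dolgopolik and Fominyh \cite[Theorem~2]{DF}. Put $S_\lambda(c)=\{x\in A\mid\Phi_\lambda(x)<c\}$. Let $A$ be complete, $\I$ and $\varphi$ be lower semi-continuous (l.s.c.), $\varphi$ be continuous at feasible points, and $(\mathcal P)$ have a solution. The theorem gives complete exactness on $S_\lambda(c)$ if, for some $\mu,\delta,a>0$, the function $\Phi_\mu$ is bounded below and
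\begin{enumerate}
\item[(L)] $\I$ is Lipschitz on an open set containing $S_\mu(c)\cap\{\varphi<\delta\}$;
\item[(R)] the slope of $\varphi$ is at least $a$ on $S_\mu(c)\cap\{0<\varphi<\delta\}$.
\end{enumerate}
Global versions of (L) and (R) allow $c=+\infty$ \cite[Theorem~2]{D2}. The proof derives a linear error bound from (R) and compares it with the Lipschitz constant of $\I$.

The other results known to us cover only part of this conclusion. Global exactness has been characterised in several ways \cite{DU1,D25,JPT,GM}, and Zaslavski \cite{Zaslavski} proved the stability of a generalised global exactness property. Exactness at one local minimiser is equivalent to calmness of the problem \cite{Burke}. Sufficient conditions for it can be found in \cite{BO,Abbasov} and, for non-Lipschitz objectives in finite dimensions, in \cite{CLP,GuoYe}. The absence of infeasible stationary points is studied in \cite{DU2}.

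Our goal is to find the condition that should replace (L) and (R). It says that the slope of $\Phi_\lambda$ itself stays away from zero at infeasible points, uniformly in $\lambda>\lambda_0$. This obviously excludes infeasible stationary points. The main point of Theorem~\ref{Thm:Main} is that it also governs the \emph{feasible} ones. Unless there is a local duality gap, every local minimiser or stationary point of $(\mathcal P)$ below the level $c$ remains one for $\Phi_\lambda$, for the same range $\lambda>\lambda_0$, although there may be no error bound. Theorem~\ref{Thm:Converse} is a converse. It characterises stable complete exactness, and it characterises complete exactness for all objectives outside a $\sigma$-porous set.

The proof borrows three ideas. A quadratic penalty is used to produce infeasible almost stationary points, as in McShane's proof of the multiplier rule \cite{McShane} and the theory of quasinormality \cite{Hestenes,BO}. Our zero-gap condition is a first-order variant of the uniform and relative lower semi-continuity conditions of \cite{Lassonde,KM}. The last step adapts the linear growth theorem of Lewis and Tian \cite[Theorem~2.6]{LT}. They assume that the function has zero slope at the reference point. For $\Phi_\lambda$ this is precisely what has to be proved, and Lemma~\ref{Lem:Key} obtains it by using all values of $\lambda$ at once.

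Section~\ref{Sec:Metric} contains the abstract results and examples showing their limits. Section~\ref{Sec:Control} treats free-endpoint optimal control problems, and Section~\ref{Sec:Incl} differential inclusions. Theorems~\ref{Thm:Main} and \ref{Thm:Converse} are proved in Appendix~A, and an approximate minimum principle in Appendix~B.

\section{Completely Exact Penalty Functions in Metric Spaces}\label{Sec:Metric}

Let $(A,d)$ be a complete metric space with closed balls $B(x,r)$. Let $\I\colon A\to\R\cup\{+\infty\}$ and $\varphi\colon A\to[0,+\infty]$ be l.s.c. The value $\I^*=\inf_\Omega\I$ is assumed finite, but need not be attained. Fix $c\in(\I^*,+\infty]$ and $\lambda_0>0$.

The \emph{slope} of a function $h$ at a point where it is finite is
$$
 |\nabla h|(x)=\limsup_{z\to x}\frac{[h(x)-h(z)]_+}{d(z,x)},\qquad [t]_+=\max\{t,0\}.
$$
Such upper limits are taken to be zero at isolated points. The point $x$ is \emph{inf-stationary} if $|\nabla h|(x)=0$, that is, if the rate of steepest descent used in \cite{DF} is nonnegative. We write $|\nabla_\Omega\I|$ for the slope of the restriction of $\I$ to $\Omega$.

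\begin{definition}\label{Def:CE}
The penalty function is \emph{completely exact on $S_\lambda(c)$ with threshold $\lambda_0$} if, for every $\lambda>\lambda_0$:
\begin{enumerate}
\item $\inf_A\Phi_\lambda=\I^*$;
\item $\argmin_A\Phi_\lambda=\argmin_\Omega\I$;
\item a point of $S_\lambda(c)$ is a local minimiser of $\Phi_\lambda$ iff it is a local minimiser of $\I$ on $\Omega$;
\item a point of $S_\lambda(c)$ is inf-stationary for $\Phi_\lambda$ iff it lies in $\Omega$ and is inf-stationary for $\I$ on $\Omega$.
\end{enumerate}
\end{definition}

We need one quantity at infeasible points and one at feasible points. If $\Phi_\lambda(x)<+\infty$, put
$$
 s_\lambda(x)=\sup_{0<\tau<\lambda}\ \limsup_{z\to x}
 \frac{\big[\Phi_\lambda(x)-\Phi_\lambda(z)-\tau|\varphi(z)-\varphi(x)|\big]_+}{d(z,x)}.
$$
This differs from the slope of $\Phi_\lambda$ only when both $\I$ and $\varphi$ are irregular. Recall that $h$ is \emph{calm} at $x$ if $|h(z)-h(x)|\le Cd(z,x)$ for some $C$ and all $z$ near $x$.

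\begin{lemma}\label{Lem:Calm}
One has $s_\lambda(x)\le|\nabla\Phi_\lambda|(x)$, with equality if $\I$ or $\varphi$ is calm at $x$.
\end{lemma}

\begin{proof}
The inequality is obvious. If $\varphi$ is calm, the term with $\tau$ changes the quotient by at most $\tau C$. If $\I$ is calm, $z$ is near $x$, and $\Delta=\Phi_\lambda(x)-\Phi_\lambda(z)>0$, then $\lambda|\varphi(z)-\varphi(x)|\le\Delta+Cd(z,x)$. Hence $s_\lambda(x)\ge(1-\tau/\lambda)|\nabla\Phi_\lambda|(x)-\tau C/\lambda$. In both cases let $\tau\to0$.
\end{proof}

For $x\in\Omega$ with $\I(x)<+\infty$, let $\kappa(x)$ be the infimum of all $\gamma>0$ for which there is $r>0$ such that
\begin{equation}\label{Eq:Kappa}
 \liminf_{n\to\infty}\big(\I(z_n)+\gamma d(z_n,x)\big)\ge\I(x)
 \quad\text{whenever } z_n\in B(x,r),\ \varphi(z_n)\to0.
\end{equation}
As usual, $\inf\emptyset=+\infty$. Note that \eqref{Eq:Kappa} involves no rate in terms of $\varphi$. For every $\lambda>0$,
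\begin{equation}\label{Eq:Order}
 |\nabla_\Omega\I|(x)\le\kappa(x)\le|\nabla\Phi_\lambda|(x).
\end{equation}
The first inequality follows by taking constant feasible sequences. For the second, note that $\gamma>|\nabla\Phi_\lambda|(x)$ gives $\I+\gamma d(\cdot,x)\ge\I(x)-\lambda\varphi$ near $x$.

Consider the following boundedness, descent, and zero-gap conditions:
\begin{enumerate}
\item[(B)] $\Phi_\lambda$ is bounded below for every $\lambda>\lambda_0$;
\item[(D)] $\sigma(b):=\inf\{s_\lambda(x)\mid\lambda>\lambda_0,\ x\in S_\lambda(b)\setminus\Omega\}>0$ for every real $b<c$;
\item[(Z)] $\kappa(x)=0$ at every inf-stationary point $x$ of $\I$ on $\Omega$ with $\I(x)<c$.
\end{enumerate}

\begin{theorem}[Main Theorem]\label{Thm:Main}
Let {\rm(D)} hold. Then $\Phi_\lambda$ is completely exact on $S_\lambda(c)$ with threshold $\lambda_0$ if and only if {\rm(B)} and {\rm(Z)} hold. The ``only if'' part does not require {\rm(D)}.
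\end{theorem}

For the converse, let $\mathcal L$ be the Banach space of bounded Lipschitz functions on $A$ with the norm $\|g\|=\max\{\sup|g|,\operatorname{Lip}g\}$. We call the penalty function \emph{stably completely exact} below $c$ with threshold $\lambda_0$ if for every $b\in(\I^*,c)$ there is $\eps>0$ with the following property: whenever $\|g\|\le\eps$, Definition~\ref{Def:CE} is satisfied with $\I+g$ and $b$ in place of $\I$ and $c$. The corresponding form of (Z) is
\begin{enumerate}
\item[(Z$^*$)] $\kappa(x_n)\to0$ whenever $x_n\in\Omega$, $\sup_n\I(x_n)<c$, and $|\nabla_\Omega\I|(x_n)\to0$.
\end{enumerate}
A subset of $\mathcal L$ is \emph{porous} if, for some $\alpha>0$ and all small $r$, every ball of radius $r$ centred in the set contains a ball of radius $\alpha r$ that misses the set. A countable union of porous sets is \emph{$\sigma$-porous}. Such a set is meagre.

\begin{theorem}\label{Thm:Converse}
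Suppose that
\begin{enumerate}
\item[{\rm(C)}] at each infeasible point where $\I$ and $\varphi$ are finite, at least one of them is calm.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item $\Phi_\lambda$ is stably completely exact below $c$ with threshold $\lambda_0$ if and only if {\rm(B)}, {\rm(D)}, and {\rm(Z$^*$)} hold. The ``if'' part does not require {\rm(C)}.
\item There is a $\sigma$-porous set $\mathcal E\subset\mathcal L$, independent of $c$ and $\lambda_0$, such that for the problem with objective $\I+g$, where $g\notin\mathcal E$ and $c>\inf_\Omega(\I+g)$, the following are equivalent:
\begin{enumerate}
\item the penalty function is completely exact on $S_\lambda(c)$ with threshold $\lambda_0$;
\item {\rm(B)} and {\rm(Z)} hold, and for no $\lambda>\lambda_0$ does the penalty function have an infeasible local minimiser in $S_\lambda(c)$;
\item {\rm(B)} and {\rm(Z)} hold, and {\rm(D)} holds with every $\lambda_1>\lambda_0$ in place of $\lambda_0$.
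\end{enumerate}
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~A. In the standard settings the zero-gap conditions hold automatically.

\begin{proposition}\label{Prop:Gap}
Let $x\in\Omega$, $\I(x)<+\infty$, and $r_0>0$. Suppose that every sequence $z_n\in B(x,r_0)$ with $\varphi(z_n)\to0$ and $\I(z_n)\le\I(x)$ has a subsequence along which there are $y_n\in\Omega$ with
$$
 \I(y_n)\le\I(z_n)+o(1),\qquad d(y_n,x)\le d(z_n,x)+o(1).
$$
Then $\kappa(x)=|\nabla_\Omega\I|(x)$. In particular, {\rm(Z)} and {\rm(Z$^*$)} hold in each of the following cases:
\begin{enumerate}
\item $A$ is locally compact;
\item $A$ is a weakly sequentially closed subset of a reflexive Banach space, and $\I$, $\varphi$ are weakly sequentially l.s.c.;
\item $\I$ is uniformly continuous on bounded sets, and $\dist(z_n,\Omega)\to0$ for every bounded sequence with $\varphi(z_n)\to0$.
\end{enumerate}
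\end{proposition}

\begin{proof}
Let $\gamma>|\nabla_\Omega\I|(x)$. Choose $r\le r_0$ with $\I+\gamma d(\cdot,x)\ge\I(x)$ on $\Omega\cap B(x,2r)$. If \eqref{Eq:Kappa} fails, there are $\eps>0$ and $z_n\in B(x,r)$ with $\varphi(z_n)\to0$ and $\I(z_n)+\gamma d(z_n,x)\le\I(x)-\eps$. For large $n$ the corresponding $y_n$ contradict the choice of $r$. Thus $\kappa(x)\le\gamma$, and \eqref{Eq:Order} gives the equality.

In cases 1 and 2 let all $y_n$ equal the limit, or the weak limit, of a subsequence of $\{z_n\}$. In case 3 take $y_n\in\Omega$ with $d(y_n,z_n)\to0$.
\end{proof}

For example, let $A\subset\R^\nu$ be closed, $\I$ be l.s.c., and $\varphi$ be locally Lipschitz. For every $g\notin\mathcal E$, the infimum of the thresholds of complete exactness then equals the supremum of those $\lambda$ for which $\Phi_\lambda+g$ is unbounded below or has an infeasible local minimiser below the level $c$ (zero if there are none). On bounded sets, stability can even be tested with linear perturbations.

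\begin{corollary}\label{Cor:Linear}
In case 2 of Proposition~\ref{Prop:Gap}, let $A$ be bounded and {\rm(C)} hold. The following are equivalent:
\begin{enumerate}
\item[(i)] condition {\rm(D)};
\item[(ii)] stable complete exactness below $c$ with threshold $\lambda_0$;
\item[(iii)] for every $b<c$ there is $\eps>0$ such that, for all $\lambda>\lambda_0$ and all linear functionals $v$ of norm at most $\eps$, the function $\Phi_\lambda-v$ has no infeasible inf-stationary point with value less than $b$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (B) holds by weak sequential compactness. Hence (i) implies (ii) by Theorem~\ref{Thm:Converse}, and (ii) implies (iii) because $A$ is bounded.

Suppose that $\sigma(b)=0$ and $b<b'<c$. By Lemma~\ref{Lem:Calm}, for each $\eta>0$ there are $\lambda>\lambda_0$ and $x\in S_\lambda(b)\setminus\Omega$ such that $x$ locally minimises $\Phi_\lambda+\eta\|\cdot-x\|$. Extend $\Phi_\lambda$ by $+\infty$ outside $A$. The fuzzy sum rule \cite[Theorem~2.33]{Mordukhovich} gives points $y$ with $(y,\Phi_\lambda(y))$ arbitrarily close to $(x,\Phi_\lambda(x))$ at which $\Phi_\lambda$ has a Fr\'echet subgradient $v$ of norm at most $2\eta$. Since $\Omega$ is closed, we can take $y\in S_\lambda(b)\setminus\Omega$. This point is inf-stationary for $\Phi_\lambda-v$, with value less than $b'$ if $\eta$ is small. So (iii) fails.
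\end{proof}

Next we give a simple sufficient condition. Here and below we use Ekeland's principle \cite{Ekeland} in the following form. If $h$ is l.s.c.\ and bounded below on a complete metric space, $h(x)<+\infty$, and $\beta>0$, then there is $y$ with
\begin{equation}\label{Eq:Ekeland}
 h(y)+\beta d(x,y)\le h(x),\qquad h(z)\ge h(y)-\beta d(z,y)\quad\text{for all } z.
\end{equation}

\begin{corollary}\label{Cor:Joint}
Let $\Phi_{\lambda_0}$ be bounded below and $a>0$. Suppose that each $x\in S_{\lambda_0}(c)\setminus\Omega$ is the limit of points $z_k\ne x$ with
\begin{equation}\label{Eq:Joint}
 \varphi(z_k)\le\varphi(x)-ad(z_k,x),\qquad\Phi_{\lambda_0}(z_k)\le\Phi_{\lambda_0}(x).
\end{equation}
Then $\Phi_\lambda$ is completely exact on $S_\lambda(c)$ with threshold $\lambda_0$, and stably so with any larger threshold.
\end{corollary}

\begin{proof}
By \eqref{Eq:Joint}, $s_\lambda(x)\ge(\lambda-\lambda_0)a$ for $\lambda>\lambda_0$. So (D) holds with any $\lambda_1>\lambda_0$ in place of $\lambda_0$. Given $z\in S_{\lambda_0}(c)$, apply \eqref{Eq:Ekeland} at $z$ to $\varphi$ on the closed set $\{\Phi_{\lambda_0}\le\Phi_{\lambda_0}(z)\}$, with $\beta=a/2$. By \eqref{Eq:Joint} the resulting point $y$ is feasible. It satisfies $d(y,z)\le2\varphi(z)/a$ and $\I(y)\le\I(z)+\lambda_0\varphi(z)$. Hence Proposition~\ref{Prop:Gap} applies at all feasible points below the level $c$. Now use Theorems~\ref{Thm:Main} and \ref{Thm:Converse} for each $\lambda_1>\lambda_0$.
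\end{proof}

\begin{remark}\label{Rem:DF}
This corollary already contains \cite[Theorem~2]{DF}, without the continuity of $\varphi$ and the existence of a solution. Indeed, let $L$ be the constant in (L) and take
$$
 \lambda_0>\max\big\{L/a,\ \mu+(c-\inf\Phi_\mu)/\delta\big\}.
$$
Then $S_{\lambda_0}(c)\subset S_\mu(c)\cap\{\varphi<\delta\}$, and \eqref{Eq:Joint} holds with any $a'\in(L/\lambda_0,a)$ in place of $a$. The case $c=+\infty$ of \cite[Theorem~2]{D2} follows in the same way with $\lambda_0>\max\{L/a,\mu\}$.
\end{remark}

\begin{example}[Both (L) and (R) may fail]
Let $A=[0,1]^2$, $\varphi(x)=x_1x_2$, and $\I=J+P$. Here $J$ is any $C^1$ function with $\partial_1J(0)>0$, and $P$ is finite, l.s.c., and non-decreasing in each variable. For instance, $P$ may be $\sqrt{x_1}+\sqrt{x_2}$ or the number of nonzero coordinates. Choose $r,\eps>0$ with $\partial_1J\ge\eps$ on $[0,r]^2$. At an infeasible point of this square, decreasing $x_1$ lowers $\Phi_\lambda$ at rate at least $\eps$. At any other infeasible point one coordinate exceeds $r$, and decreasing the other lowers $\Phi_\lambda$ at rate at least $\lambda r-\max|\nabla J|$. So (D) holds for large $\lambda_0$, and $\Phi_\lambda$ is completely exact on all of $A$, and stably so. Yet $\varphi$ has no linear error bound at the origin, (R) fails for every $c>\I(0)$, and $\I$ need not be continuous.
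\end{example}

\begin{example}[(Z) cannot be omitted]
Let $A=\{te_n\mid t\in[0,1],\ n\ge2\}\subset\ell^2$, $\I(x)=-\|x\|$, and $\varphi(te_n)=\min\{t,1/n,1-t\}$. Both functions are bounded and Lipschitz. For $\lambda>2$ one lowers $\Phi_\lambda$ at rate at least $1$ by decreasing $t$ if $0<t<1/n$, and by increasing $t$ if $1/n\le t<1$. So (B) and (D) hold with $\lambda_0=2$ and $c=+\infty$. The origin is isolated in $\Omega$, hence a local solution of $(\mathcal P)$. It is never a local minimiser of $\Phi_\lambda$, since $\Phi_\lambda(n^{-1/2}e_n)\le-n^{-1/2}+\lambda/n<0$ for large $n$.
\end{example}

\begin{example}[(D) must be uniform in $\lambda$]
Let $A=[0,1]\times[-1,1]$, $\varphi(x)=x_1^2$, and $\I(x)=x_2^3+\frac32x_1x_2^2+x_1^2x_2-x_1$. Fix $\lambda\ge1$. The form $\partial_2\Phi_\lambda=3x_2^2+3x_1x_2+x_1^2$ is positive definite, $\partial_1\Phi_\lambda(0)=-1$, and $\partial_1\Phi_\lambda\ge1/2$ on the side $x_2=-1$. Hence $\inf_{A\setminus\Omega}|\nabla\Phi_\lambda|>0$ for each such $\lambda$. Nevertheless, the origin is inf-stationary for $(\mathcal P)$ and for none of the functions $\Phi_\lambda$.
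\end{example}

The exceptional set in Theorem~\ref{Thm:Converse} is also needed. For $A=\R$, $\I=0$, and $\varphi(x)=x^2$ the penalty function is completely exact, although (D) fails.

\section{Completely Exact Penalty Functions for Free-Endpoint Optimal Control Problems}\label{Sec:Control}

Consider the problem
\begin{gather*}
 \min\ \I(x,u)=\int_0^T\theta(x(t),u(t),t)\,dt+\zeta(x(T))\\
 \text{subject to}\quad \dot x=f(x,u,t):=f_0(x,t)+G(x,t)u,\quad x(0)=x_0,\quad u(t)\in V,
\end{gather*}
where $x(t)\in\R^\nu$ and $V\subset\R^m$ is closed and convex. In \cite[Theorem~3]{DF}, condition (L) is secured by polynomial growth conditions on $\theta$ and its derivatives, or by an $L^\infty$ bound on the controls in a sublevel set. Condition (D) concerns only almost stationary points, which lets us replace these assumptions by a bound along Pontryagin extremals. We assume that:
\begin{enumerate}
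\item[(H1)] $\theta$, $f_0$, $G$ and their derivatives in $x$ are continuous, and $\zeta$ is $C^1$ and bounded below;
\item[(H2)] $\theta$ is nonnegative and strictly convex in $u$, and $\theta(x,u,t)/|u|\to+\infty$ as $|u|\to\infty$, uniformly in $(x,t)$.
\end{enumerate}
Let $A$ consist of all $(x,u)\in W^{1,1}\times L^1$ with $x(0)=x_0$ and $u(t)\in V$ a.e., and put
$$
 d\big((x,u),(y,v)\big)=\|\dot x-\dot y\|_1+\|u-v\|_1,\qquad \varphi(x,u)=\|\dot x-f(x,u,\cdot)\|_1.
$$
On $A$ this metric is equivalent to the one given by the usual norm. The functional $\I$ is l.s.c.\ by Fatou's lemma, but may be infinite on a dense set. The functional $\varphi$ is Lipschitz on bounded sets, so (C) holds. Let $\I^*<c<+\infty$.

Put $H(x,u,\psi,t)=\theta(x,u,t)+\langle\psi,f(x,u,t)\rangle$. A \emph{terminal extremal} is a triple $(x,u,\psi)$ on an interval $[t_0,T]$, $0\le t_0<T$, with $x,\psi$ Lipschitz and $u$ bounded and measurable, such that $\psi(T)=\nabla\zeta(x(T))$ and a.e.
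$$
 \dot x=f(x,u,t),\qquad\dot\psi=-\nabla_xH(x,u,\psi,t),\qquad u(t)\in\argmin_{v\in V}H(x(t),v,\psi(t),t).
$$

\begin{theorem}\label{Thm:Control}
Let {\rm(H1)} and {\rm(H2)} hold, and let $\lambda_0,R>0$ be such that
\begin{enumerate}
\item $\|x\|_\infty\le R$ for all $(x,u)\in S_{\lambda_0}(c)$;
\item $|\nabla\zeta(x)|\le\lambda_0$ for $|x|\le R$, and $\|\psi\|_\infty\le\lambda_0$ for every terminal extremal with $\|x\|_\infty\le R$.
\end{enumerate}
Then $\Phi_\lambda$ is completely exact on $S_\lambda(c)$ with threshold $\lambda_0$, and stably so with any larger threshold.
\end{theorem}

\begin{proof}
Condition (B) is obvious. To apply Proposition~\ref{Prop:Gap}, take a bounded sequence $(x_n,u_n)$ with $\varphi(x_n,u_n)\to0$ and $\I(x_n,u_n)$ bounded above. By (H2) the $u_n$ are uniformly integrable, and hence so are the $\dot x_n$. By the Dunford--Pettis and Arzel\`a--Ascoli theorems, along a subsequence $x_n\to x$ uniformly, while $u_n\to u$ and $\dot x_n\to\dot x$ weakly in $L^1$. The pair $(x,u)$ is feasible, since $f$ is affine in $u$ and $V$ is closed and convex. The distance to a fixed pair is l.s.c.\ under this convergence. So is $\I$, because its integrand is continuous, nonnegative, and convex in $u$ \cite{Ioffe}. Thus (Z) and (Z$^*$) hold.

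It remains to prove (D) with an arbitrary $\lambda_1>\lambda_0$ in place of $\lambda_0$. If it fails, Lemma~\ref{Lem:Calm} gives $\lambda_n'>\lambda_1$ and infeasible pairs $(x_n,u_n)\in S_{\lambda_n'}(c)$ at which the slope of $\Phi_{\lambda_n'}$ is less than some $\eta_n\to0$. Put $w_n=\dot x_n-f(x_n,u_n,\cdot)$. By Lemma~\ref{Lem:PMP} in Appendix~B, for large $n$ the adjoint equation along $(x_n,u_n)$ has a solution $\psi_n$ with $\psi_n(T)=\nabla\zeta(x_n(T))$, and a.e.
\begin{gather}
 H(x_n,u_n,\psi_n,t)\le H(x_n,v,\psi_n,t)+C\eta_n|v-u_n|\quad\text{for all }v\in V,\label{Eq:AppMin}\\
 w_n(t)\ne0\ \Longrightarrow\ |\psi_n(t)|\ge\lambda_1-C\eta_n.\label{Eq:AppW}
\end{gather}
Fix $\Lambda\in(\lambda_0,\lambda_1)$. We have $|\psi_n(T)|\le\lambda_0$. On the other hand, infeasibility and \eqref{Eq:AppW} give $\|\psi_n\|_\infty>\Lambda$ for large $n$. Let $t_n$ be the largest $t$ with $|\psi_n(t)|=\Lambda$. On $[t_n,T]$ we have $|\psi_n|\le\Lambda$, and therefore $w_n=0$ a.e. By \eqref{Eq:AppMin} with a fixed $v$ and by (H2), the controls $u_n$ are essentially bounded on $[t_n,T]$, uniformly in $n$. Consequently, $x_n$ and $\psi_n$ have a common Lipschitz constant there.

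Replace $x_n$ and $\psi_n$ on $[0,t_n]$ by their values at $t_n$. Along a subsequence $t_n\to t_0$ and $(x_n,\psi_n)\to(x,\psi)$ uniformly. Then $\|x\|_\infty\le R$, $\psi(T)=\nabla\zeta(x(T))$, and $|\psi(t_0)|=\Lambda$, so $t_0<T$. For a.e.\ $t>t_0$, inequality \eqref{Eq:AppMin} shows that every limit point of $u_n(t)$ minimises $H(x(t),\cdot,\psi(t),t)$ over $V$. This minimiser $u(t)$ is unique, so $u_n(t)\to u(t)$. By dominated convergence, $(x,u,\psi)$ is a terminal extremal on $[t_0,T]$. Since $\Lambda>\lambda_0$, this contradicts assumption~2.
\end{proof}

For autonomous systems that are driftless or fully actuated, the bound on the extremals is automatic.

\begin{corollary}
Let {\rm(H1)} and {\rm(H2)} hold, the data be independent of $t$, and $V=\R^m$. Suppose that $f_0$ and $G$ grow at most linearly and that $f_0(x)=G(x)\xi(x)$ for a continuous function $\xi$. Then for every finite $c>\I^*$ the penalty function is completely exact on $S_\lambda(c)$, and stably so, with some finite threshold.
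\end{corollary}

\begin{proof}
On $S_1(c)$ both $\|u\|_1$ and $\varphi$ are bounded. Hence Gr\"onwall's inequality gives an $R$ for which assumption~1 holds for all $\lambda_0\ge1$. The constants below depend only on $R$ and the data.

The minimiser of $H(x,\cdot,\psi)$ is unique and locally bounded in $(x,\psi)$, hence continuous. Therefore $\mathcal H(x,\psi)=\min_vH(x,v,\psi)$ is $C^1$, and its gradient is that of $H$ at the minimiser. It follows that $\mathcal H$ is constant along a terminal extremal. If $\|x\|_\infty\le R$, evaluation at $T$ shows that this constant is at least $-C_0$. Testing the minimum with $v=-\xi(x)-e$, $|e|\le1$, gives
$$
 \langle G(x)^T\psi,e\rangle\le C_0+\theta(x,-\xi(x)-e)\le C_1.
$$
So $|G(x)^T\psi|\le C_1$. Since $u$ minimises $\theta(x,v)+\langle G(x)^T\psi,v\rangle$, (H2) yields $|u|\le C_2$. Then $|\dot\psi|\le C_3(1+|\psi|)$, and Gr\"onwall's inequality gives assumption~2 for large $\lambda_0$.
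\end{proof}

For example, the corollary covers $\dot x=u\in\R$ with $\theta=\exp((1+x^2)u^2)$. This integrand violates the growth conditions of \cite[Theorem~3]{DF} for controls in any $L^q$ with $q<\infty$, and the sublevel sets are unbounded when $q=\infty$.

\section{Completely Exact Penalty Functions for Free-Endpoint Differential Inclusions}\label{Sec:Incl}

We now drop (H1) and (H2) and minimise a functional $\I$ of the same form subject to
$$
 \dot x(t)\in F(x(t),u(t),t),\qquad x(0)=x_0,\qquad u\in U.
$$
Here $x\in W^{1,p}$, the set $U\subset L^q$ is closed, and $1\le p,q\le+\infty$. The values of $F$ are nonempty and closed, but need not be convex or bounded. The functions $\theta$ and $(v,x,u,t)\mapsto\dist(v,F(x,u,t))$ are Borel. On $A=\{x\in W^{1,p}\mid x(0)=x_0\}\times U$ we use the metric $\|\dot x-\dot y\|_p+\|u-v\|_q$ and the penalty term
$$
 \varphi(x,u)=\big\|\dist\big(\dot x(\cdot),F(x(\cdot),u(\cdot),\cdot)\big)\big\|_p.
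$$
As in Section~\ref{Sec:Metric}, $\I$ and $\varphi$ are assumed to be well defined and l.s.c., with $\I^*$ finite. Let $1/p+1/p'=1$.

\begin{theorem}\label{Thm:Incl}
Let $\mu,K,L>0$, and let $\Phi_\mu$ be bounded below. Suppose that for each $(x,u)\in S_\mu(c)$ there are $r>0$ and functions $k,l\ge0$ with $\|k\|_p\le K$ and $\|l\|_1\le L$ such that:
\begin{enumerate}
\item for a.e.\ $t$, on the ball of radius $r$ about $x(t)$, the map $F(\cdot,u(t),t)$ is $k(t)$-Lipschitz in the Hausdorff distance and $\theta(\cdot,u(t),t)$ is $l(t)$-Lipschitz;
\item $\zeta$ is $L$-Lipschitz near $x(T)$.
\end{enumerate}
Put $M=T^{1/p'}\exp(KT^{1/p'})$. Then $\Phi_\lambda$ is completely exact on $S_\lambda(c)$ with threshold $\lambda_0=\max\{\mu,2LM\}$, and stably so with any larger threshold.
\end{theorem}

\begin{proof}
We use Filippov's theorem \cite[Theorem~10.4.1]{AF}, a classical tool for local exact penalisation \cite{Clarke}. It states the following. Let $\Gamma(y,t)$ have nonempty closed values, be measurable in $t$, and be $k(t)$-Lipschitz in a tube about an arc $x$. If $\rho(t)=\dist(\dot x(t),\Gamma(x(t),t))$ is small enough in $L^1$, then $\dot y\in\Gamma(y,t)$ has a solution with $y(0)=x(0)$ and
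$$
 \|y-x\|_\infty\le e^{\|k\|_1}\|\rho\|_1,\qquad|\dot y(t)-\dot x(t)|\le k(t)e^{\|k\|_1}\|\rho\|_1+\rho(t)\quad\text{a.e.}
$$

Let $(x,u)\in S_{\lambda_0}(c)\setminus\Omega$. A measurable selection of nearest points gives $w$ with $\dot x-w\in F(x,u,t)$ and $\|w\|_p=\varphi(x,u)$. For small $\eps>0$ apply Filippov's theorem to $\Gamma(y,t)=F(y,u(t),t)+(1-\eps)w(t)$. Since $\rho\le\eps|w|$, we obtain an arc $y$ with
$$
 \|y-x\|_\infty\le\eps M\varphi(x,u),\quad
 \|\dot y-\dot x\|_p\le\eps(1+KM)\varphi(x,u),\quad
 \varphi(y,u)\le(1-\eps)\varphi(x,u).
$$
Moreover, $\I(y,u)-\I(x,u)\le2LM\eps\varphi(x,u)$. Letting $\eps\to0$ gives \eqref{Eq:Joint} with $a=(1+KM)^{-1}$, and Corollary~\ref{Cor:Joint} applies.
\end{proof}

\begin{remark}
Theorem~\ref{Thm:Incl} contains Theorems~3 and 4 of \cite{DF}. Under their assumptions $\I$ and $\varphi$ are continuous, $S_\mu(c)$ is bounded for large $\mu$ (as in Remark~\ref{Rem:DF}), and the bounds on the derivatives in $x$ provide $k$ and $l$. We need neither differentiability, nor Lipschitz continuity in $u$, nor convexity of the velocity sets, nor the existence of a solution. The exponents $p=1$ and $p=+\infty$ are allowed.
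\end{remark}

\section{Conclusions}

Complete exactness does not require a Lipschitz objective or a linear error bound. For a penalty function that is bounded below and has no local gap, it is enough to exclude infeasible almost stationary points uniformly in the penalty parameter. Under a pointwise calmness assumption this condition is also necessary for stable complete exactness, and for complete exactness outside a $\sigma$-porous set of objectives, though not for every individual problem. For control-affine free-endpoint problems with a superlinear cost and the $L^1$ penalty, it follows from a bound on the adjoint arcs of extremals, and this bound serves as the threshold. We have not extended the last result to $L^p$ penalties with $p>1$.

\section*{Appendix A. The Proofs of Theorems~\ref{Thm:Main} and \ref{Thm:Converse}}

The first lemma takes the place of the error bound. It turns the qualitative property \eqref{Eq:Kappa} into an estimate valid for every $\lambda>\lambda_0$.

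\begin{lemma}\label{Lem:Key}
Let $b\in\R$, $x^*\in\Omega$, $\I(x^*)<b$, and $\kappa(x^*)<\sigma(b)$. Then $|\nabla\Phi_\lambda|(x^*)=\kappa(x^*)$ for every $\lambda>\lambda_0$.
\end{lemma}

\begin{proof}
Subtracting a constant from $\I$ and $b$, we may assume that $\I(x^*)=0<b$. Take numbers
$$
 \kappa(x^*)<\gamma_0<\gamma<\gamma+\beta<\sigma(b).
$$
Choose $r>0$ so that \eqref{Eq:Kappa} holds at $x^*$ with $\gamma_0$ and $r$, and so that $\I>-b$ on $B=B(x^*,r)$. For $N\in\mathbb N$ consider the l.s.c.\ function
$$
 Q_N=\I+\lambda_0\varphi+N\varphi^2+\gamma d(\cdot,x^*),
$$
which is bounded below on $B$. Note that
\begin{equation}\label{Eq:Small}
 z\in B,\quad Q_N(z)<0\quad\Longrightarrow\quad N\varphi(z)^2<b.
\end{equation}

\emph{Step 1: for some $N$ one has $Q_N(z)\ge0$ whenever $d(z,x^*)=r$.} Otherwise there are points $z_N$ with $d(z_N,x^*)=r$ and $Q_N(z_N)<0$. By \eqref{Eq:Small}, $\varphi(z_N)\to0$. But $\I(z_N)+\gamma_0r<-(\gamma-\gamma_0)r$, contrary to \eqref{Eq:Kappa}. Fix such an $N$.

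\emph{Step 2: $Q_N\ge0$ on $B$.} Otherwise \eqref{Eq:Ekeland} gives $y\in B$ with $Q_N(y)<0$ and $Q_N(z)\ge Q_N(y)-\beta d(z,y)$ for all $z\in B$. By Step~1, $d(y,x^*)<r$, so $B$ is a neighbourhood of $y$. By \eqref{Eq:Kappa}, $Q_N\ge0$ on $\Omega\cap B$, so $t:=\varphi(y)>0$. Put $\mu=\lambda_0+2Nt>\lambda_0$. By \eqref{Eq:Small},
$$
 \Phi_\mu(y)\le Q_N(y)+Nt^2<b,
$$
and therefore $s_\mu(y)\ge\sigma(b)$. On the other hand,
$$
 Q_N=\Phi_\mu+N(\varphi-t)^2-Nt^2+\gamma d(\cdot,x^*),
$$
so the choice of $y$ gives
\begin{equation}\label{Eq:Almost}
 \Phi_\mu(y)-\Phi_\mu(z)-N(\varphi(z)-t)^2\le(\gamma+\beta)d(z,y)\qquad\text{for all }z\in B.
\end{equation}
Let $z\to y$ with $\Phi_\mu(z)<\Phi_\mu(y)$. Then $\mu(\varphi(z)-t)<\I(y)-\I(z)$, and the lower semi-continuity of $\I$ and $\varphi$ forces $\varphi(z)\to t$. Thus for each $\tau>0$ we eventually have $N(\varphi(z)-t)^2\le\tau|\varphi(z)-t|$. Only such points $z$ contribute to $s_\mu(y)$. Hence \eqref{Eq:Almost} gives $s_\mu(y)\le\gamma+\beta<\sigma(b)$, a contradiction.

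\emph{Step 3.} Let $\lambda>\lambda_0$ and $z\in B$. If $N\varphi(z)\le\lambda-\lambda_0$, then $\Phi_\lambda(z)+\gamma d(z,x^*)\ge Q_N(z)\ge0$. Otherwise $\Phi_\lambda(z)\ge\I(z)+\lambda(\lambda-\lambda_0)/N$, which is positive near $x^*$ because $\I$ is l.s.c. Hence $|\nabla\Phi_\lambda|(x^*)\le\gamma$. Since $\gamma$ can be taken arbitrarily close to $\kappa(x^*)$, the result follows from \eqref{Eq:Order}.
\end{proof}

Part~3 of the next lemma combines Lemma~\ref{Lem:Key} with a quantitative form of the argument of \cite[Theorem~2.6]{LT}.

\begin{lemma}\label{Lem:Restore}
Let {\rm(B)} hold, $b\in\R$, $\lambda>\lambda_0$, and $g\in\mathcal L$ with $\|g\|<\sigma(b)$. Put $\Psi=\Phi_\lambda+g$.
\begin{enumerate}
\item No point of $S_\lambda(b)\setminus\Omega$ is inf-stationary for $\Psi$.
\item For each $x\in S_\lambda(b)$ there is $y\in\Omega$ with $\Psi(y)\le\Psi(x)$.
\item Let $x^*\in\Omega$, $\I(x^*)<b$, and $\kappa(x^*)<\sigma(b)$. There is $C>0$ such that, for each $x$ near $x^*$ with $\Psi(x)<\Psi(x^*)$, some $y\in\Omega$ satisfies $\Psi(y)\le\Psi(x)$ and $d(y,x^*)\le Cd(x,x^*)$.
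\end{enumerate}
\end{lemma}

\begin{proof}
On $S_\lambda(b)\setminus\Omega$ we have $|\nabla\Phi_\lambda|\ge\sigma(b)>\|g\|$, which gives part~1.

For part~2, apply \eqref{Eq:Ekeland} to $\Phi_\lambda$ with $\|g\|<\beta<\sigma(b)$. The resulting point $y$ lies in $S_\lambda(b)$ and $|\nabla\Phi_\lambda|(y)\le\beta$, so $y\in\Omega$. Also $\Psi(y)\le\Psi(x)-(\beta-\|g\|)d(x,y)\le\Psi(x)$.

For part~3, take $\max\{\kappa(x^*),\|g\|\}<\gamma<\beta<\sigma(b)$. By Lemma~\ref{Lem:Key}, $\Phi_\lambda\ge\I(x^*)-\gamma d(\cdot,x^*)$ on some ball $B(x^*,r)$. Let $x$ lie in this ball and $\Psi(x)<\Psi(x^*)$. Then $\Phi_\lambda(x)\le\I(x^*)+\beta d(x,x^*)$. Applying \eqref{Eq:Ekeland} to $\Phi_\lambda$ on the ball gives $y$ with
$$
 \beta\big(d(y,x^*)-d(x,x^*)\big)\le\beta d(x,y)\le\Phi_\lambda(x)-\Phi_\lambda(y)\le\beta d(x,x^*)+\gamma d(y,x^*).
$$
So $d(y,x^*)\le Cd(x,x^*)$ with $C=2\beta/(\beta-\gamma)$. If $x$ is close enough to $x^*$, then $d(y,x^*)<r$ and $\Phi_\lambda(y)<b$. Hence $|\nabla\Phi_\lambda|(y)\le\beta$, and we conclude as in part~2.
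\end{proof}

\noindent\textbf{Proof of Theorem~\ref{Thm:Main}.} If $\Phi_\lambda$ is completely exact, then statement~1 of Definition~\ref{Def:CE} gives (B), while statement~4 and \eqref{Eq:Order} give (Z).

Conversely, assume (B), (D), and (Z). We use Lemma~\ref{Lem:Restore} with $g=0$ and arbitrary $b\in(\I^*,c)$. Part~2 gives statement~1. If $x\notin\Omega$, $\Phi_\lambda(x)<+\infty$, and $\lambda_0<\lambda'<\lambda$, then $\Phi_\lambda(x)>\Phi_{\lambda'}(x)\ge\I^*$. This gives statement~2.

By part~1, local minimisers and inf-stationary points of $\Phi_\lambda$ in $S_\lambda(c)$ are feasible. They keep the same property for $\I$ on $\Omega$, since $\Phi_\lambda=\I$ there.

Finally, let $x^*\in S_\lambda(c)$ be a local minimiser or an inf-stationary point of $\I$ on $\Omega$. In both cases $\kappa(x^*)=0$, so part~3 applies with any $b\in(\I(x^*),c)$. Suppose that $x_n\to x^*$ and $\Phi_\lambda(x_n)<\I(x^*)$. For large $n$ we obtain feasible points $y_n\to x^*$ with $\I(y_n)<\I(x^*)$ and
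$$
 \frac{\I(x^*)-\Phi_\lambda(x_n)}{d(x_n,x^*)}\le C\,\frac{\I(x^*)-\I(y_n)}{d(y_n,x^*)}.
$$
If $x^*$ is a local minimiser on $\Omega$, no such sequence can exist. If it is inf-stationary on $\Omega$, the right-hand side tends to zero. This proves statements~3 and 4. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{Thm:Converse}, part 1.} Assume (B), (D), and (Z$^*$), and let $\I^*<b<b'<c$. By (Z$^*$) there is a positive $\eps<\min\{\sigma(b'),b'-b,b-\I^*\}$ such that
$$
 x\in\Omega,\quad\I(x)<b',\quad|\nabla_\Omega\I|(x)\le\eps\quad\Longrightarrow\quad\kappa(x)<\sigma(b').
$$
Let $\|g\|\le\eps$. Then $\inf_\Omega(\I+g)<b$ and $\{\Phi_\lambda+g<b\}\subset S_\lambda(b')$. Moreover, $|\nabla_\Omega\I|\le\eps$ at each inf-stationary point of $\I+g$ on $\Omega$. Thus all three parts of Lemma~\ref{Lem:Restore}, with $b'$ in place of $b$, apply at the relevant points of $\{\Phi_\lambda+g<b\}$. The four statements for $\I+g$ follow exactly as in the preceding proof.

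Conversely, let $\Phi_\lambda$ be stably completely exact. Taking $g=0$ gives (B). Fix $b\in(\I^*,c)$ and the corresponding $\eps$, and put
$$
 g_x=\min\{d(\cdot,x),1\},\qquad\text{so that}\quad\|g_x\|\le1,\quad g_x(x)=0.
$$
If $\lambda>\lambda_0$, $x\in S_\lambda(b)$, and $|\nabla\Phi_\lambda|(x)<\eps$, then $x$ locally minimises $\Phi_\lambda+\eps g_x$ and so must be feasible. By (C) and Lemma~\ref{Lem:Calm}, $\sigma(b)\ge\eps$. Since $\sigma$ is non-increasing, (D) follows.

If $x\in\Omega$, $\I(x)<b$, and $|\nabla_\Omega\I|(x)<\eta\le\eps$, then $x$ locally minimises $\I+\eta g_x$ on $\Omega$. Hence it locally minimises $\Phi_\lambda+\eta g_x$, and $\kappa(x)\le\eta$ by \eqref{Eq:Order}. This proves (Z$^*$). \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{Thm:Converse}, part 2.} For rational $\mu>0$ and rational $b<b'$, let $\mathcal E(\mu,b,b')$ consist of all $g\in\mathcal L$ such that
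\begin{enumerate}
\item[(i)] for no $\lambda>\mu$ does $\Phi_\lambda+g$ have an infeasible local minimiser with value less than $b'$;
\item[(ii)] $\inf\{|\nabla(\Phi_\lambda+g)|(x)\mid\lambda>\mu,\ x\notin\Omega,\ \Phi_\lambda(x)+g(x)<b\}=0$.
\end{enumerate}
Let $g$ belong to this set and $0<\eta<b'-b$. Take $\lambda$ and $x$ as in (ii), with slope less than $\eta$. Let $\tilde g=g+2\eta g_x+h$, where $\|h\|\le\eta$. For $z$ near $x$,
$$
 (\Phi_\lambda+\tilde g)(z)-(\Phi_\lambda+\tilde g)(x)\ge(-\eta+2\eta-\eta)\,d(z,x)=0,
$$
and $(\Phi_\lambda+\tilde g)(x)<b'$. So $\tilde g$ violates (i). The ball of radius $3\eta$ about $g$ therefore contains a ball of radius $\eta$ that misses $\mathcal E(\mu,b,b')$. Hence the union $\mathcal E$ of all these sets is $\sigma$-porous.

Let $g\notin\mathcal E$. Theorem~\ref{Thm:Main} and Definition~\ref{Def:CE} show that (a) implies (b). Assume (b). Then (i) holds for all rational $\mu>\lambda_0$ and $b<b'<c$, so (ii) fails for all of them. Since $\I+g$ also satisfies (C), Lemma~\ref{Lem:Calm} gives (c). Finally, (c) implies (a) by Theorem~\ref{Thm:Main}, applied with each threshold $\lambda_1>\lambda_0$. \qed

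\section*{Appendix B. An Approximate Minimum Principle}

We use the notation of Section~\ref{Sec:Control}. Once the control is shown to be bounded, the proof is the classical needle variation argument, with the residual of the equation treated as an additional control.

\begin{lemma}\label{Lem:PMP}
Let {\rm(H1)}, {\rm(H2)}, and assumption~1 of Theorem~\ref{Thm:Control} hold. There is $C>0$ with the following property. Let $\lambda>\lambda_0$, $(x,u)\in S_\lambda(c)$, $|\nabla\Phi_\lambda|(x,u)<\eta\le1$, and $w=\dot x-f(x,u,\cdot)$. Then $u\in L^\infty$, and the solution of $\dot\psi=-\nabla_xH(x,u,\psi,t)$, $\psi(T)=\nabla\zeta(x(T))$, satisfies for a.e.\ $t$
\begin{gather}
 H(x,u,\psi,t)\le H(x,v,\psi,t)+C\eta|v-u|\quad\text{for all }v\in V,\label{Eq:P1}\\
 w(t)\ne0\ \Longrightarrow\ |\psi(t)|\ge\lambda-C\eta.\label{Eq:P2}
\end{gather}
\end{lemma}

\begin{proof}
Fix $v_0\in V$. By (H2) there is $M>|v_0|$ such that, for all $t$ and all $|v|>M$,
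$$
 \theta(x(t),v,t)-\theta(x(t),v_0,t)\ge\big(\lambda|G(x(t),t)|+2\big)|v-v_0|.
$$
Suppose that the set $\{|u|>M\}$ has positive measure. Keep $x$ and replace $u$ by $v_0$ on subsets of it whose measures are positive and tend to zero. This lowers $\Phi_\lambda$ by at least twice the distance moved, contrary to the bound on the slope. So $u\in L^\infty$. The adjoint equation is then linear with bounded coefficients, and $\psi$ is well defined.

Fix $v\in V$, and let $E\subset[0,T]$ be measurable. Let $(\tilde u,\tilde w)=(u,w)$ outside $E$. On $E$ take either $(\tilde u,\tilde w)=(v,w)$ or $(\tilde u,\tilde w)=(u,0)$. Put $\rho=\|\tilde u-u\|_1+\|\tilde w-w\|_1$, which tends to zero with the measure $|E|$. Let $\tilde x$ solve $\dot{\tilde x}=f(\tilde x,\tilde u,t)+\tilde w$, $\tilde x(0)=x_0$, and put $h=\tilde x-x$. As long as $|\tilde x|\le R+1$,
$$
 |\dot h|\le K(1+|u|)|h|+K|\tilde u-u|+|\tilde w-w|,
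$$
where $K$ depends only on $R$ and the data. By (H1) and (H2), $\|u\|_1$ is bounded on $S_{\lambda_0}(c)$. Hence Gr\"onwall's inequality shows that for small $|E|$ the arc $\tilde x$ exists on $[0,T]$ and
$$
 \|h\|_\infty\le d\big((\tilde x,\tilde u),(x,u)\big)\le C_0\rho,
$$
with $C_0$ independent of $\lambda$, $\eta$, $x$, $u$, and $v$.

We have $\zeta(\tilde x(T))-\zeta(x(T))=\int_0^T\frac{d}{dt}\langle\psi,h\rangle\,dt+o(\rho)$ as $|E|\to0$. Suppressing the arguments $\psi,t$ of $H$, we obtain
$$
 \I(\tilde x,\tilde u)-\I(x,u)=\int_0^T\Big(H(\tilde x,\tilde u)-H(x,u)-\langle\nabla_xH(x,u),h\rangle+\langle\psi,\tilde w-w\rangle\Big)dt+o(\rho).
$$
All arguments of $H$ stay in a fixed compact set, $\nabla_xH$ is continuous, and $\tilde u=u$ outside $E$. Therefore the integral of $H(\tilde x,\tilde u)-H(x,\tilde u)-\langle\nabla_xH(x,u),h\rangle$ is $o(\rho)$. Adding the change in $\lambda\varphi$ and using the bound on the slope, we get, as $|E|\to0$,
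\begin{equation}\label{Eq:Needle}
 \int_E\Big(H(x,\tilde u)-H(x,u)+\langle\psi,\tilde w-w\rangle+\lambda(|\tilde w|-|w|)\Big)dt\ge-C_0\eta\rho+o(\rho).
\end{equation}

Put $C=2C_0$. Suppose that the inequality in \eqref{Eq:P1} fails for our $v$ on a set of positive measure. On small subsets $E$ of positive measure the first variation has $\rho>0$ and makes the integral in \eqref{Eq:Needle} at most $-2C_0\eta\rho$, a contradiction. Letting $v$ run through a countable dense subset of $V$ proves \eqref{Eq:P1}. If \eqref{Eq:P2} fails on a set of positive measure, then for the second variation the integrand on that set equals $-\langle\psi,w\rangle-\lambda|w|\le-2C_0\eta|w|$. This gives the same contradiction.
\end{proof}

\end{document}
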